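# How Much Can Multi-Vectors Save? The Exponent Is 3/4 at Inverse-Polynomial Margin

Claude

*Autonomous unpublished manuscript*

## Abstract

Agarwal, Agrawal, Basu, Garg and Shiragur found relevance matrices that have multi-vector representations of size $s$ with inverse-polynomial margin, but need single-vector dimension $2^{\Omega(s^{1/6})}$. We determine how far this separation can be improved. For every $\varepsilon>0$, we give explicit relevance matrices with size $s$ and margin $s^{-O_\varepsilon(1)}$ that need dimension $2^{s^{3/4-\varepsilon}}$. Conversely, at any inverse-polynomial margin, dimension $2^{O(s^{3/4}\log^{3/2}s)}$ always suffices.

Both bounds follow from a finer trade-off. Take $k\ge2$ vectors per query and $L\ge2$ vectors per document in $\mathbb R^d$, again at inverse-polynomial margin. The logarithm of the worst-case single-vector dimension is then $\min(d,kL^2)$, up to logarithmic factors and an arbitrarily small loss in the exponent. With one query vector it is $\min(d,L)$. The main step is a degree lower bound for sums of maxima, which also shows that rational approximation of the maximum of $L$ numbers to error $L^{-O_\varepsilon(1)}$ needs degree $L^{2-\varepsilon}$.

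## 1 Introduction

Late-interaction retrievers such as ColBERT [KZ20] store several vectors for each query and each document. Every query vector is matched with its best document vector, and the matches are averaged to give the Chamfer score. Such a model has three resources: the number $k$ of query vectors, the number $L$ of document vectors, and their dimension $d$. A single-vector model has only its dimension. We ask for the worst-case rate of exchange between the two.

Agarwal et al. [AAB+26] proved that this rate is exponential, even if the single-vector model only has to place relevant documents above irrelevant ones. Their relevance matrices have multi-vector representations of size $O(m^6)$ and margin $\Theta(m^{-2})$, and need single-vector dimension $2^{\Omega(m)}$. In terms of the size $s=\max(k,L)\,d$, the bound is $2^{\Omega(s^{1/6})}$. This leaves open *what the best exponent is, and which of the three resources produce it*. As in their theorem, we are interested in inverse-polynomial margins, for which $O(\log s)$ bits per coordinate are enough.

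**Contributions:** We show that the best exponent is $3/4$, as a supremum over all inverse-polynomial margins. In the parametrization of [AAB+26], size $m^{4/3+\varepsilon}$ can force dimension $2^m$, with margin $m^{-O_\varepsilon(1)}$. Size $m^{4/3-\varepsilon}$ cannot do so at any inverse-polynomial margin. The hard instance is simple: it contains all queries and documents with polynomially bounded integer coordinates, and a pair is relevant when its score is positive.

At these margins we also give nearly matching bounds for every choice of $k$, $L\ge2$ and $d$. The score involves only $kL$ inner products, so one might expect the logarithm of the single-vector dimension to be about $\min(d,kL)$. This is right for one query vector. From two query vectors on, the answer is $\min(d,kL^2)$.

## 2 Related Work

Weller et al. [WBNL25] related single-vector retrieval to sign-rank. The separation of [AAB+26] combines this relation with the sign-rank bound of Razborov and Sherstov [RS10]. Other known bounds improve its exponent somewhat. For example, inner product modulo 2 on $N$ bits is decided by $\max_{j\text{ odd}}-(\langle x,y\rangle-j)^2$. This is a representation of size $O(N^3)$, so Forster's bound [For02] gives exponent $1/3$.

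Another line of work asks for the numerical Chamfer scores to be preserved. MUVERA [DHJ+24] gives an upper bound, and [Jay26, JLMW26] give lower bounds that nearly match it. Those lower bounds concern approximate rank and do not apply to orderings.

The closest work in technique is by Bun and Juvekar [BJ26], who show that intersections of two halfspaces in $\mathbb R^d$ have sign-rank $2^{\Omega(d)}$. After complementation, this is a Chamfer rule with $k=1$ and $L=2$. However, it uses $\Theta(d)$-bit coordinates and an exponentially small margin. Our upper bound shows that nothing similar is possible at inverse-polynomial margin.

Our passage from polynomials to sign-rank follows the plan of [BJ26]. We apply Forster's transformation, average over pairs with prescribed inner products, and invoke a robust degree bound in the spirit of [RS10]. In our setting $kL$ inner products share only $k+L$ vectors. We handle this with a Hermite correlation estimate of the kind used in statistical query lower bounds [DKS17].

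The degree bound for sums of maxima is the main new ingredient. One step of its proof is a quantitative analogue of the Schwartz–Zippel lemma with multiplicities [DKSS13]. An exact algebraic precedent for its quadratic growth is the work of Li and Li [LL81] on polynomials that vanish whenever several variables coincide. Our upper bound applies the rational approximation method of Newman [New64] and Beigel, Reingold and Spielman [BRS95].

## 3 Preliminaries

A *relevance matrix* $R$ is a finite Boolean matrix whose rows are queries and whose columns are documents.

**Single-vector representation.** Let $\operatorname{sv}(R)$ be the least dimension in which queries and documents can be embedded so that, for each query, every relevant document has a larger inner product than every irrelevant one. The embedding may depend on all of $R$. Requiring unit vectors costs at most two more coordinates, by scaling and padding.

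**Multi-vector representation.** For $Z\in\mathbb R^{k\times L}$, put
$$h(Z)=\frac1k\sum_{i=1}^k\max_{j\in[L]}Z_{ij}.$$
If the rows of $Q$ and $P$ list the vectors of a query and a document, their Chamfer score is $h(QP^\top)$. A *$(k,L,d)$-representation* uses at most $k$ unit vectors in $\mathbb R^d$ per query and at most $L$ per document. Its *size* is $s=\max(k,L)\,d$. It has *margin* $\gamma\in(0,1]$ if, for each query, every relevant score exceeds every irrelevant score by at least $\gamma$.

**Polynomials.** For a real or complex array $Z$, let $|Z|$ be the largest modulus of an entry and $|Z|_2$ the Euclidean norm. The all-ones array is $\mathbf 1$. For a polynomial $p$ in $n$ variables, $\|p\|$ is the maximum of $|p|$ on $[-1,1]^n$.

We use three classical facts about a univariate polynomial $g$ of degree at most $D$.

- (Bernstein) $|g(t)|\le(3\max(1,|t|))^D\|g\|$ for $t\in\mathbb C$. In particular, every coefficient has modulus at most $3^D\|g\|$.
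- (Markov) $\|g'\|\le D^2\|g\|$.
- $\max_{|t|=\xi}|g(t)|\ge\xi^D\max_{|t|=1}|g(t)|$ for $0<\xi\le1$.

The first has a multivariate form with no dependence on the number of variables.

**Lemma 1.** *Let $\mathcal W\subseteq\mathbb R^n$ be a linear subspace, and let $p$ be a complex polynomial of degree at most $D$ on $\mathcal W^{\mathbb C}=\mathcal W+i\mathcal W$. Let $b\in\mathcal W$ and $0<\rho\le\rho'$. Every $z\in\mathcal W^{\mathbb C}$ with $|z-b|\le\rho'$ satisfies*
$$|p(z)|\le(6\rho'/\rho)^{2D}\max\{|p(x)|:x\in\mathcal W,\ |x-b|\le\rho\}.$$

*Proof.* Write $z-b=u+iv$ with $u,v\in\mathcal W$. Apply Bernstein's inequality in each variable to $(t_1,t_2)\mapsto p\big(b+\frac{\rho}{2\rho'}(t_1u+t_2v)\big)$. ∎

**Lemma 2** ([For02, Theorem 4.1]). *Let $v_1,\dots,v_N\in\mathbb R^r$, where $N\ge r$ and any $r$ of the vectors are linearly independent. There is an invertible matrix $\Gamma$ such that the vectors $\hat v_i=\Gamma v_i/|\Gamma v_i|_2$ satisfy $\frac1N\sum_i\hat v_i\hat v_i^\top=I/r$.*

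## 4 Overview of Results

**Theorem 1.**

1. *For every $\varepsilon>0$ there is a constant $C$ such that, for all sufficiently large $s$, an explicit relevance matrix $R$ has a representation of size at most $s$ and margin $s^{-C}$, while $\operatorname{sv}(R)\ge2^{s^{3/4-\varepsilon}}$.*
2. *For every fixed $C$, any relevance matrix $R$ with a representation of size $s\ge2$ and margin $s^{-C}$ has $\operatorname{sv}(R)\le2^{O(s^{3/4}\log^{3/2}s)}$.*

The theorem follows from two bounds that track the three resources separately. Define
$$M(k,L)=\begin{cases}L,&k=1,\\ kL^2,&k\ge2.\end{cases}$$

**Theorem 2.** *For every $\varepsilon\in(0,1)$ there is a constant $C$ with the following property. Let $k\ge1$ and $L\ge2$, and suppose that $m=\min(d,M(k,L))\ge C$. Then an explicit relevance matrix $R$ has a $(k,L,d)$-representation with margin $m^{-C}$, and $\log_2\operatorname{sv}(R)\ge m^{1-\varepsilon}$.*

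**Theorem 3.** *Suppose that $R$ has a $(k,L,d)$-representation of size $s$ and margin $\gamma$. With $\lambda=\log_2(4s/\gamma)$,*
$$\log_2\operatorname{sv}(R)=O\big(\min\{d\lambda,\ M(k,L)\lambda^3\}\big).$$

These bounds give the following optimal exponents, each in the sense of Theorem 1.

| Restriction | Extremal shape | Exponent |
|---|---|---|
| $k=1$ | $d=L$ | $1/2$ |
| $L\ge2$ fixed | $d=k$ | $1/2$ |
| $k\ge2$ fixed | $d=L^2$ | $2/3$ |
| none | $k=L$, $d=L^3$ | $3/4$ |

The factor $L^2$ in Theorem 3 comes from approximating a maximum by comparing all pairs of its arguments. Our degree bound shows that this is essentially the best way to do it.

**Corollary 4.** *For every $\varepsilon>0$ there is a constant $C$ such that the following holds for $L\ge C$. Let $p_1,p_2$ be real polynomials, with $p_2$ nowhere zero on $[-1,1]^L$. If $|p_1(z)/p_2(z)-\max_jz_j|\le L^{-C}$ on that cube, then $\max(\deg p_1,\deg p_2)\ge L^{2-\varepsilon}$.*

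The degree bound is proved by repeated magnification. Near a zero of $h$ where many entries tie for the maximum, $h$ looks like a smaller copy of itself. We find such a point where a given polynomial also looks like one of much lower degree. Dividing $k$ by about $q$ divides the degree by about $q$. Dividing $L$ by about $q$ divides it by about $q^2$. Each step magnifies by only a constant factor, so the final margin is inverse-polynomial.

## 5 Proofs

We start with the construction. The queries of $R(k,L,d,B)$ are all integer matrices $A\in[-B,B]^{k\times d}$. Its documents are all integer matrices $G\in[-B,B]^{L\times d}$. A pair is relevant when $h(AG^\top)>0$.

**Lemma 3.** *$R(k,L,d,B)$ has a $(k,L,d+2)$-representation with margin $1/(kdB^2)$.*

*Proof.* Divide every row by $B\sqrt d$. Pad query vectors to unit length in one new coordinate, and document vectors in another. The score is $h(AG^\top)/(dB^2)$, and $kh(AG^\top)$ is an integer. ∎

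For the lower bound, fix $\alpha\in(0,1/10)$. Fix also a multiple $q\ge24$ of $12$ such that $q/4\ge(2q)^{1-\alpha}$. The letter $C$ denotes constants that depend only on $\alpha$ and $q$, and may change from line to line.

### 5.1 A Degree Lower Bound for Sums of Maxima

We will choose a constant $\delta\in(0,1/8]$ in Lemma 6. The constants $C$ in Lemmas 4–6 do not depend on it.

Call $(k,L)$ *$(D,\gamma)$-hard* if, for every real polynomial $p$ of degree less than $D$, some $Z\in[-1,1]^{k\times L}$ satisfies
$$|h(Z)|\ge\gamma\qquad\text{and}\qquad\operatorname{sgn}(h(Z))\,p(Z)\le-\delta^{D/4}\|p\|.\tag{1}$$
Here $D$ is a positive integer. Every pair is $(1,1)$-hard, as $Z=\pm\mathbf 1$ shows.

**Faces.** A *face* $T$ of type $(k',L')$ declares $k'$ of the rows *live*. It selects a set $T_i$ of $L'$ positions in each live row, and a set $T_i$ with one position in each other row. Let $\mathcal W_T$ be the space of real matrices that take a constant value $x_i$ on each $T_i$, with $\sum_ix_i=0$. Entries outside the sets $T_i$ are unconstrained.

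**Cells.** A *cell system* is a family of disjoint sets of positions, called cells, each contained in one row. Each cell has a representative position and one of at most $2q$ colors.

Given $Z\in\mathbb C^{k\times L}$, obtain $X$ by overwriting each cell with the entry at its representative. Put $Y=Z-X$, and let $Y_c$ be the part of $Y$ on the cells of color $c$. For a polynomial $p$, define polynomials $p_a$ by
$$p\Big(X+\sum_c\tau_cY_c\Big)=\sum_a p_a(Z)\prod_c\tau_c^{a_c}.\tag{2}$$
Then $p=\sum_ap_a$. Write $|a|_1=\sum_ca_c$. If $\deg p<D$, then $\deg p_a<D$ and only indices with $|a|_1<D$ occur. There are at most $D^{2q}\le C^D$ such indices. Cauchy's estimate and Lemma 1 give $\|p_a\|\le C^D\|p\|$.

A face is *compatible* with the cell system if each live $T_i$ is a cell, and the position of each other $T_i$ is either a representative or outside all cells. For a compatible face, let $\ell_T(Z)$ be the average over the rows $i$ of the value of $X$ on $T_i$. Let $a(T)$ be the sum of $a_c$ over the distinct colors of its live cells.

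The next lemma limits how strongly a polynomial can vanish near many faces at once.

**Lemma 4.** *Let $T^1,\dots,T^N$ be compatible faces. Suppose that the numbers $\ell_{T^o}(Z^\circ)$ are pairwise at least $1/(2q^2)$ apart for some $Z^\circ\in[-1,1]^{k\times L}$. Let $\deg p<D$ and $p_a\ne0$. Then there are integers $\mu_o\ge0$ with $\sum_o\mu_o\le D$ such that, for each $o$,*
$$|p(W+V)|\ge C^{-D}\delta^{\mu_o+a(T^o)}\|p_a\|$$
*for some $W\in\mathcal W_{T^o}^{\mathbb C}$ and $V\in\mathbb C^{k\times L}$ with $|W|\le8$ and $|V|\le5\delta$.*

*Proof.* Put $\rho=1/(8q^2)$. By Lemma 1, some real $Z=X+Y$ with $|Z-Z^\circ|\le\rho$ has $|p_a(Z)|\ge C^{-D}\|p_a\|$. We have $|X|\le2$ and $|Y|\le4$. The numbers $t_o=-\ell_{T^o}(Z)$ lie in $[-2,2]$ and are at least $2\rho$ apart.

Let $g(t)=p_a(Z+t\mathbf 1)$. Let $\mu_o$ count its roots, with multiplicity, in the open disc of radius $\rho$ about $t_o$. These discs are disjoint, so $\sum_o\mu_o\le D$. By Jensen's formula, the geometric mean of $|g|$ on the circle $|t-t_o|=\delta$ is
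$$|g(0)|\prod_{\zeta:\,g(\zeta)=0}\frac{\max(\delta,|\zeta-t_o|)}{|\zeta|}.$$
Since $|\zeta|\le|\zeta-t_o|+2$, each root counted by $\mu_o$ contributes at least $\delta/3$. Every other root contributes at least $\rho/3$. Hence some $t$ on the circle has $|g(t)|\ge C^{-D}\delta^{\mu_o}\|p_a\|$.

Adding $t\mathbf 1$ to $Z$ adds it to $X$ and leaves $Y$ unchanged. Let $H$ be the set of colors of the live cells of $T^o$. Apply Cauchy's estimate to (2) on the torus where $|\tau_c|=\delta$ for $c\in H$ and $|\tau_c|=1$ otherwise. It gives a point $\tau$ of this torus with
$$\Big|p\Big(X+t\mathbf 1+\sum_c\tau_cY_c\Big)\Big|\ge\delta^{a(T^o)}|g(t)|.$$
Take
$$W=X+t_o\mathbf 1+\sum_{c\notin H}\tau_cY_c,\qquad V=(t-t_o)\mathbf 1+\sum_{c\in H}\tau_cY_c.$$
By compatibility, $Y_c$ vanishes on every $T^o_i$ when $c\notin H$. The choice of $t_o$ therefore puts $W$ in $\mathcal W_{T^o}^{\mathbb C}$. The $Y_c$ have disjoint supports, which gives both norm bounds. ∎

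In any cell system, some large component $p_a$ has $|a|_1<D$. Choosing the cells to suit $p$ saves a further factor of order $q$. This saving is the source of the exponent $2$ in $L^2$.

**Lemma 5.** *Let $k=2$ and $L=2qL'\le D$. Suppose that $\deg p<D$ and $\|p\|=1$. There is a cell system with $q$ cells of size $L'$ in each row, all of different colors, in which some $a$ satisfies $|a|_1\le2D/q$ and $\|p_a\|\ge C^{-D}$.*

*Proof.* There are $n=2L\le2D$ variables. Group the monomials by their exponents modulo $q$:
$$p(z)=\sum_{e\in\{0,\dots,q-1\}^n}z^e\,g_e(z_1^q,\dots,z_n^q),\qquad\deg g_e\le D/q.$$
Some $e$ and some $u\in[-1,1]^n$ have $|g_e(u)|\ge q^{-n}$.

Let $0<\xi\le1/4$. Compare the polynomial $t\mapsto g_e(\mathbf 1+t(u-\mathbf 1))$ on the circles of radii $\xi$ and $1$. This gives a complex $u'$ with $|u'-\mathbf 1|\le2\xi$ and $|g_e(u')|\ge q^{-n}\xi^{D/q}$. Let $z$ be the coordinatewise principal $q$-th root of $u'$. Then $|z-\mathbf 1|\le2\xi$ and $|z^e|\ge2^{-n}$.

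If $\omega_1,\dots,\omega_n$ are independent uniform $q$-th roots of unity, then
$$z^eg_e(u')=\mathbb E_\omega\big[\omega^{-e}p(\omega_1z_1,\dots,\omega_nz_n)\big].$$
So for some $\omega$, the matrix $Z=(\omega_jz_j)_j$ satisfies
$$|p(Z)|\ge(2q)^{-2D}\xi^{D/q}.\tag{3}$$

In each row, cut the level sets of $\omega$ into cells of size $L'$. Fewer than $qL'$ positions are left over, so the row contains at least $q$ cells. Keep $q$ of them, with arbitrary representatives. In this cell system $|X|\le2$ and $|Y|\le4\xi$. By homogeneity and Lemma 1,
$$|p_a(Z)|=\xi^{|a|_1}|p_a(X+Y/\xi)|\le C^D\xi^{|a|_1}\|p_a\|,$$
where $C$ does not depend on $\xi$.

The terms with $|a|_1>2D/q$ thus contribute at most $C^D\xi^{2D/q}$ to $p(Z)$. Choose $\xi$, depending only on $q$, so that this is at most half the right side of (3). One of the at most $C^D$ remaining terms then has $\|p_a\|\ge C^{-D}$. ∎

**Lemma 6.** *Let $\delta$ be sufficiently small in terms of $q$. If $(k',L')$ is $(D',\gamma')$-hard, then $(k,L)$ is $(D,\delta\gamma'/(2q))$-hard in each of the following cases:*

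- *(a) $k=k'=1$, $L=qL'$ and $D=qD'/4$;*
- *(b) $k=2qk'$, $L=L'\ge2$ and $D=qD'/4$;*
- *(c) $k=k'=2$, $L=2qL'$, $L'\le2D'$ and $D=q^2D'/6$.*

*Proof.* Let $p$ be real with $\deg p<D$. We may assume $\|p\|=1$.

**Step 1: choosing a face.** We find a face $T$ of type $(k',L')$, and $W,V$ as in Lemma 4, with
$$|p(W+V)|\ge C^{-D}\delta^{D'/2}.\tag{4}$$

*Case (a).* Cut the row into $q$ cells of size $L'$ and different colors. The face $T^o$ is the $o$-th cell. Let $Z^\circ$ equal $o/q$ on that cell.

*Case (b).* Make each of the first $qk'$ rows a cell, using $q$ colors with $k'$ rows each. For $o\in[q]$, the live rows of $T^o$ are those of color $o$. In the other rows of the first half, $T^o$ selects the representative. In the second half, it selects column 1 in the first $ok'$ rows and column 2 in the rest. Let $Z^\circ$ be $1$ on column 1 of the second half and $0$ elsewhere. Then $\ell_{T^o}(Z^\circ)=o/(2q)$.

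In both cases, choose any $a$ with $\|p_a\|\ge C^{-D}$ and apply Lemma 4. The average of $\mu_o+a(T^o)$ over the $q$ faces is at most $2D/q=D'/2$. This gives (4).

*Case (c).* Here $L\le4qD'\le D$, so Lemma 5 supplies cells and an index $a$. For $o,o'\in[q]$, take the face made of cell $o$ in row 1 and cell $o'$ in row 2. Let $Z^\circ$ equal $o/q$ on the former, $o'/q^2$ on the latter, and $0$ outside all cells. The values $\ell_T(Z^\circ)=(qo+o')/(2q^2)$ have the separation that Lemma 4 requires. Averaged over these $q^2$ faces, the exponent of $\delta$ is at most
$$\frac D{q^2}+\frac{|a|_1}q\le\frac{3D}{q^2}=\frac{D'}2.$$
This again gives (4).

**Step 2: making the face attain the row maxima.** Let $\iota$ place a $k'\times L'$ matrix on the live sets $T_i$, with zeros elsewhere. Let $W'$ agree with $V$ outside the live sets. On the live sets, give $W'$ the one common value that puts it in $\mathcal W_T^{\mathbb C}$. Since $k\le2qk'$, we have $|W'|\le10q\delta$. Therefore
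$$W+V=(W+W')+\delta\,\iota(E)\qquad\text{with }|W+W'|\le C,\ |E|\le C.$$

Let $b\in\mathcal W_T$ be $0$ on all the sets $T_i$ and $-1/2$ elsewhere. Apply Lemma 1 on $\mathcal W_T$ with $E$ fixed, and then apply it in the variable $E$. We obtain a real $b'\in\mathcal W_T$ with $|b'-b|\le1/8$ such that the real polynomial
$$\tilde p(Z')=p(b'+\delta\,\iota(Z'))$$
has $\|\tilde p\|\ge C^{-D}\delta^{D'/2}$.

For $Z'\in[-1,1]^{k'\times L'}$, the matrix $b'+\delta\iota(Z')$ lies in $[-1,1]^{k\times L}$. Its entries on the sets $T_i$ are at least $-1/4$, and its other entries are at most $-3/8$. Hence
$$h(b'+\delta\,\iota(Z'))=\frac{\delta k'}k\,h(Z').\tag{5}$$

**Step 3: truncating.** Let $\bar p$ be the part of $\tilde p$ of degree less than $D'$. For $|Z'|\le1$, the coefficients of $t\mapsto p(b'+t\,\iota(Z'))$ are at most $C^D$ in modulus, by Lemma 1 and Cauchy's estimate. Thus, for some $K=C^D$,
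$$\|\tilde p\|\ge K^{-1}\delta^{D'/2},\qquad\|\tilde p-\bar p\|\le K\delta^{D'}.$$
Apply the hardness of $(k',L')$ to $\bar p$. It gives $Z'$ with $|h(Z')|\ge\gamma'$ and
$$\operatorname{sgn}(h(Z'))\,\tilde p(Z')\le-K^{-1}\delta^{3D'/4}+2K\delta^{D'}.$$
Since $D\le q^2D'$, we can choose $\delta$, depending only on $q$, so that $\delta^{-D'/4}\ge3K^2$. The right side is then at most $-\delta^{D'}$. As $D\ge4D'$, this is at most $-\delta^{D/4}$. Together with (5), this proves (1). ∎

Fix this $\delta$. Call the pairs $(1,q^j)$ and $(2(2q)^i,2(2q)^j)$, for $i,j\ge0$, *admissible*.

**Lemma 7.** *Let $(k,L)$ be admissible and $M=M(k,L)$. Then $(k,L)$ is $(D,\gamma)$-hard for some $D$ and $\gamma$ with $M^{1-\alpha}/8\le D\le M$ and $\gamma\ge M^{-C}$.*

*Proof.* For $(1,q^j)$, start at $(1,1)$ and apply case (a) $j$ times. This gives $D=(q/4)^j$ and $M=q^j$.

For the other pairs, start at $(2,2)$. Apply case (c) $j$ times, and then case (b) $i$ times. The condition $L'\le2D'$ holds throughout, because $2q\le q^2/6$. This gives
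$$D=(q/4)^i(q^2/6)^j\ge(q/4)^{i+2j},\qquad M=8(2q)^{i+2j}.$$

The bounds on $D$ follow from the choice of $q$. There are at most $\log_2M$ steps, and each multiplies $\gamma$ by the constant $\delta/(2q)$. ∎

### 5.2 A Lower Bound for Single Vectors

Take $k,L,M,D,\gamma$ from Lemma 7, with $M$ sufficiently large in terms of $\alpha$ and $q$. In particular $\gamma\le1/2$. Put
$$n=kL\le M,\qquad d=\lceil M^{1+9\alpha}\rceil,\qquad B=\lceil4d^2/\gamma\rceil,\qquad\sigma=M^{-2\alpha},\qquad J=\lceil M\ln M\rceil.$$
As $M$ grows, $\sigma\to0$, $\sigma M\to\infty$ and $\sigma M\ln M=o(D)$.

Let $Q\in\mathbb R^{k\times d}$ have independent standard Gaussian entries. Independently, let $P\in\mathbb R^{L\times d}$ be a uniformly random matrix with orthonormal rows. Then $Z=QP^\top$ is a standard Gaussian in $\mathbb R^n$.

We write $\|f\|_2$ for the Gaussian $L^2$ norm and $f_j$ for the degree-$j$ part of the Hermite expansion of $f$. The sums $f_{<j}$ and $f_{\ge j}$ have the obvious meaning.

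**Lemma 8.** *Let $u(Q)$ and $v(P)$ be measurable maps into the unit ball of a Euclidean space, and put $f(Z)=\mathbb E[\langle u(Q),v(P)\rangle\mid Z]$. For $0\le j\le J$ and $z\in\mathbb C^n$,*
$$\|f_{\ge j}\|_2\le\sigma^j,\qquad|f_j(z)|\le\sigma^{j/2}e^{\sigma(n+|z|_2^2)}.$$

*Proof.* Let $\phi=\phi_{\ge j}$ have norm $1$, and let $P'$ be an independent copy of $P$. By Cauchy–Schwarz,
$$(\mathbb E f\phi)^2\le\mathbb E_Q\big|\mathbb E_P\,v(P)\phi(QP^\top)\big|_2^2\le\mathbb E_{P,P'}\big|\mathbb E_Q\,\phi(QP^\top)\phi(QP'^\top)\big|.$$
For fixed $P$ and $P'$, the two arguments of $\phi$ are standard Gaussians with cross-covariance $I_k\otimes PP'^\top$. Orthogonal changes of coordinates preserve Hermite degree and make this matrix diagonal. In the Hermite basis, the inner expectation then has modulus at most $\|PP'^\top\|_{\rm op}^j$. Therefore
$$\|f_{\ge j}\|_2^2\le\mathbb E\|PP'^\top\|_{\rm op}^j.$$

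Take a $1/4$-net of the unit sphere of $\mathbb R^L$ with at most $9^L$ points. The operator norm is at most twice the maximum of $|\langle P^\top x,P'^\top y\rangle|$ over $x,y$ in the net. Each such term is an inner product of independent uniform unit vectors in $\mathbb R^d$, so its $2J$-th moment is at most $(2J/d)^J$. Since $J\ge L$,
$$\big(\mathbb E\|PP'^\top\|_{\rm op}^{2J}\big)^{1/(2J)}\le18\sqrt{2J/d}\le\sigma^2.$$
This proves the first bound.

For the orthonormal Hermite polynomials $H_t$, Mehler's formula states that
$$\sum_{t\ge0}\sigma^tH_t(x)H_t(y)=\frac1{\sqrt{1-\sigma^2}}\exp\frac{2\sigma xy-\sigma^2(x^2+y^2)}{2(1-\sigma^2)}.$$
Set $y=\bar x$ and multiply over the coordinates. For $\sigma\le1/2$, this gives $\sum_e\sigma^{|e|_1}|H_e(z)|^2\le\exp(2\sigma(n+|z|_2^2))$, where $e$ ranges over multi-indices. The second bound follows from the first by Cauchy–Schwarz. ∎

**Lemma 9.** *The matrix $R=R(k,L,d,B)$ satisfies $\ln(\operatorname{sv}(R)+1)>M^{1-2\alpha}$.*

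*Proof.* Put $r=\operatorname{sv}(R)+1$, and suppose that $r\le e^{\sigma M}$.

**Step 1: normalizing the embedding.** Use one extra coordinate to subtract a threshold for each query. This gives $u_A,v_G\in\mathbb R^r$ whose inner product is positive on relevant pairs and negative on irrelevant pairs.

When $|Q|\le d$, round the entries of $BQ/d$ to nearest integers to get a query $A$. Round $BP$ in the same way to get a document $G$. Then
$$\big|dB^{-2}AG^\top-Z\big|\le d^2/B\le\gamma/4.$$
The function $h$ is positively homogeneous and $1$-Lipschitz for $|\cdot|$. So $\langle u_A,v_G\rangle$ has the sign of $h(Z)$ whenever $|h(Z)|\ge\gamma/2$.

The law of $P$ has no atoms. We can therefore choose at least $r$ disjoint sets of equal probability, with total probability at least $1/2$, on each of which $G$ is constant. Give each set its own copy of $v_G$. Perturb these copies into general position, keeping their signs against the finitely many $u_A$.

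Apply Lemma 2 to the copies. Let $v(P)$ be the resulting unit vector on each chosen set, and $0$ elsewhere. Let $u(Q)$ be the normalization of $\Gamma^{-\top}u_A$ when $|Q|\le d$, and $0$ otherwise. The event $|Q|\le d$ has probability at least $1/2$. Thus $F=\langle u(Q),v(P)\rangle$ satisfies
$$|F|\le1,\qquad\mathbb EF^2\ge\frac1{4r},\qquad F\,h(Z)\ge0\ \text{ whenever }|h(Z)|\ge\gamma/2.\tag{6}$$
Put $f=\mathbb E[F\mid Z]$ and $g=\mathbb E[F^2\mid Z]$. Lemma 8 applies to both, because $F^2=\langle u\otimes u,v\otimes v\rangle$.

**Step 2: the polynomial $g_{<D}$ is not too small.** It has mean at least $1/(4r)$ and $L^2$ norm at most $1$. Also,
$$\Pr[|Z|_2^2>16M]\le2^{n/2}e^{-4M}\le e^{-3M}.$$
By Cauchy–Schwarz, this event contributes at most $e^{-3M/2}\le1/(8r)$ to the mean. So some $Z^*$ with $|Z^*|_2^2\le16M$ has $g_{<D}(Z^*)\ge1/(8r)$.

Write $g_{<D}(tZ^*)=\sum_j\psi_jt^j$. By Lemma 8, its modulus is at most $2e^{65\sigma M}$ for complex $|t|\le2$. Hence $|\psi_j|\le2^{1-j}e^{65\sigma M}$. With $j_0=\lceil100\sigma M\rceil$,
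$$\sum_{j>j_0}|\psi_j|\le2e^{-4\sigma M}\le\frac1{16r}.$$
Consequently some $j\le j_0$ has $|\psi_j|\ge1/(16r(j_0+1))$.

For $t\in[-1,1]$, the point $tZ^*/(4\sqrt M)$ lies in $[-1,1]^n$. Bernstein's coefficient bound and $\sigma M\ln M=o(D)$ now give
$$\|g_{<D}\|\ge\frac{3^{-D}(4\sqrt M)^{-j_0}}{16r(j_0+1)}\ge4^{-D}.\tag{7}$$

**Step 3: smoothing.** Put $\beta=\gamma/(4D^2)$, and let $U$ be uniform on $[-1,1]^n$. For $Z\in[-1,1]^n$, define
$$S\phi(Z)=\mathbb E\,\phi((1-\beta)Z+\beta U).$$
The averaged points stay in the cube, and their values of $h$ are within $\gamma/2$ of $h(Z)$. The operator $S$ does not increase degree. If $\deg p<D$, Markov's inequality on the segment from $Z$ to $U$ gives
$$\|Sp-p\|\le2D^2\beta\|p\|\le\|p\|/2.\tag{8}$$

The law of $(1-\beta)Z+\beta U$ has density at most $(3/\beta)^n\le M^{CM}$ with respect to the Gaussian measure. Use the pointwise bound of Lemma 8 for the degrees from $D$ to $J-1$, and its $L^2$ bound for the higher degrees. On the whole cube,
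$$|Sf-Sf_{<D}|\le2\sigma^{D/2}e^{2\sigma M}+M^{CM}\sigma^J\le\sigma^{D/3}.\tag{9}$$
The same holds for $g$. Since $\sigma\to0$, this error is negligible compared with $C^{-D}$ for any constant $C$.

**Step 4: the contradiction.** By (7), (8) and Lemma 1, some $Z\in[1/2,1]^n$ has $|Sg_{<D}(Z)|\ge C^{-D}$. Since $g\ge0$, (9) gives $Sg(Z)\ge C^{-D}$.

At this point $h(Z)\ge1/2\ge\gamma$. By (6), we have $F\ge F^2$ throughout the averaged region, so $Sf(Z)\ge Sg(Z)$. Using (9) again, we get $\|Sf_{<D}\|\ge C^{-D}$.

Now apply (1) to the polynomial $Sf_{<D}$. It gives a point $Z'$ with $|h(Z')|\ge\gamma$ at which
$$\operatorname{sgn}(h(Z'))\,Sf(Z')\le-\delta^{D/4}C^{-D}+\sigma^{D/3}<0.$$
By (6), the left side is nonnegative. This is a contradiction. ∎

### 5.3 Proof of Theorem 2

Set $\alpha=\varepsilon/13$. Consider the admissible pairs $(k',L')$ with $k'\le k$ and $L'\le L$, taking $k'=1$ exactly when $k=1$. Write $M'=M(k',L')$.

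The smallest value of $M'$ is at most $8$, and the largest is at least $M(k,L)/(2q)^3$. Increasing $i$ or $j$ by one multiplies $M'$ by at most $(2q)^2$. Thus, for large $m$, one of these pairs has
$$m^{1-10\alpha}/(2q)^3\le M'\le m^{1-10\alpha}.$$

Let $R$ be the matrix of Lemma 9 for this pair. By Lemma 3, it has a representation with margin $m^{-C}$ in dimension $\lceil M'^{1+9\alpha}\rceil+2\le m\le d$. By Lemma 9, $\ln(\operatorname{sv}(R)+1)\ge m^{1-12\alpha}/C$. For large $m$, this gives $\log_2\operatorname{sv}(R)\ge m^{1-\varepsilon}$. ∎

### 5.4 Nearly Matching Single-Vector Representations

*Proof of Theorem 3.* We give one construction for each term of the minimum.

**Few dimensions.** Take a $\gamma/4$-net of the unit sphere of $\mathbb R^d$ with at most $(9/\gamma)^d$ points. A document records, for each net point, its largest inner product with that point. A query records the fraction of its vectors that round to each net point. The inner product of these records is within $\gamma/4$ of the Chamfer score. Hence $\log_2\operatorname{sv}(R)=O(d\lambda)$.

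**Few vectors.** Repeat vectors so that each document has exactly $L$. For each query, choose $\theta\in[-2,2]$ so that relevant scores are at least $\theta+\gamma/2$ and irrelevant scores are at most $\theta-\gamma/2$.

Put $\eta=\gamma/16$ and $\kappa=\gamma/(32L)$. Let $I$ and $t$ be the least positive integers with $2^{2-I}\le\eta$ and $9^{-t}\le\kappa$. Define
$$\pi(x)=\prod_{i=0}^I(x+2^{2-i}),\qquad\chi(x)=\frac{\pi(x)^{2t}}{\pi(x)^{2t}+\pi(-x)^{2t}}.$$
The function $\chi$ has degree $O(\lambda^2)$, a positive denominator, and values in $[0,1]$.

For $x\in[\eta,4]$, one of the numbers $2^{2-i}$ lies in $[x/2,x]$, so $|\pi(-x)|\le\pi(x)/3$. Thus $\chi\ge1-\kappa$ on $[\eta,4]$ and $\chi\le\kappa$ on $[-4,-\eta]$.

If $k=1$, then $\sum_j\chi(Z_{1j}-\theta)-1/2$ is positive on relevant pairs and negative on irrelevant pairs. Clearing denominators gives a polynomial of degree $O(L\lambda^2)$ with the same signs.

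If $k\ge2$, define for $z\in[-1,1]^L$ the weights
$$w_j=\prod_{l\ne j}\chi(z_j-z_l+\eta).$$
A largest coordinate has weight at least $1/2$. A coordinate at least $2\eta$ below the maximum has weight at most $\kappa$. Therefore
$$\Big|\frac{\sum_jw_jz_j}{\sum_jw_j}-\max_jz_j\Big|\le2\eta+4L\kappa=\gamma/4.$$
This rational function has degree $O(L^2\lambda^2)$ and a positive denominator on the cube. Average it over the query vectors, subtract $\theta$, and clear denominators. The result is a polynomial of degree $O(kL^2\lambda^2)$ with the correct signs.

In either case, each query yields a polynomial of degree $O(M(k,L)\lambda^2)$ in the $Ld\le s$ coordinates of the document. Embed the query by its coefficients and the document by its monomials. The dimension is at most $(s+1)^{O(M(k,L)\lambda^2)}$. ∎

### 5.5 Proofs of Theorem 1 and Corollary 4

*Proof of Theorem 1.* For the first part, we may assume $\varepsilon<1$. Apply Theorem 2 with $k=L=\lfloor s^{1/4}\rfloor$ and $d=L^3$. The size is at most $s$, and $m=L^3\ge s^{3/4}/8$. So $m^{1-\varepsilon}\ge s^{3/4-\varepsilon}$ for large $s$.

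For the second part, put $K=\max(k,L)$, so that $M(k,L)\le K^3$. The bound of Theorem 3 is at most a constant times
$$\min(d\lambda,K^3\lambda^3)\le(d\lambda)^{3/4}(K^3\lambda^3)^{1/4}=s^{3/4}\lambda^{3/2},$$
and $\lambda=O(\log s)$. ∎

*Proof of Corollary 4.* Take $\alpha<\min(1/10,\varepsilon/3)$. Choose an admissible pair $(2,L')$ with $L/(2q)\le L'\le L$, and take $D,\gamma$ from Lemma 7. Fix all but $L'$ of the variables to $-1$.

If the approximation error is less than $\gamma$, then $p_1(z)p_2(w)+p_1(w)p_2(z)$ has the sign of $h$ on every matrix with rows $z,w\in[-1,1]^{L'}$ and $|h|\ge\gamma$. By (1), its degree is at least $D=\Omega(L^{2-2\alpha})$. So $p_1$ or $p_2$ has degree at least $D/2$, which exceeds $L^{2-\varepsilon}$ for large $L$. ∎

## 6 Discussion and Limitations

At inverse-polynomial margin, the worst-case advantage of late interaction is governed by $\min(d,M(k,L))$. Reaching the exponent $3/4$ requires many vectors on both the query side and the document side.

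These are asymptotic, worst-case statements. Our hard matrix has exponentially many documents and dense relevance, and it differs from the pattern matrix of [AAB+26]. We make no claim about trained models or about their ANDOR benchmark. The exponent of our margin depends on $\varepsilon$ and is large, so Theorem 1 does not retain their margin of $\Theta(m^{-2})$.

Two questions remain.

- What is the best exponent at margin $s^{-c}$ for a given $c$, and does one fixed $c$ already give $3/4$?
- Can the loss $m^{\varepsilon}$ in Theorem 2 be replaced by a polylogarithmic factor? The degree bound loses a constant factor at each magnification.
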